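\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}

\title{The quantum varentropy of a convex potential\\ is at most $2n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The entropic barrier is $n$-self-concordant because a log-concave density on $\R^n$ has varentropy at most $n$.
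    We prove a quantum counterpart of this bound: for any confining convex potential $V$ on $\R^n$, every Gibbs state of $-\Delta+V$ has varentropy, or heat capacity, at most $2n$.
    The best constant is at least $3n/2$, with equality when $n=1$.
    The proof also yields a dimensional Brunn--Minkowski inequality for the von Neumann entropy and a doubling inequality for the number of eigenvalues above the ground state.
\end{abstract}

\section{Introduction}

The following theorem is due to V.~H.~Nguyen and L.~Wang. It sharpens a result of~\cite{BM11}; see also~\cite{FMW16}.

\begin{thm}[\cite{Ngu14,Wan14}]\label{thm:classical}
    If $\mu\propto\exp(-V)$ is a probability density on $\R^n$ and $V$ is convex, then $\var_\mu V\le n$.
\end{thm}

In~\cite{Che21}, S.~Chewi observed that Theorem~\ref{thm:classical} gives the optimal self-concordance parameter for the entropic barrier of S.~Bubeck and R.~Eldan~\cite{BE19}.
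The same variance governs the speed of simulated annealing~\cite{KV06,AH16}.
In physical terms it is a heat capacity, and the theorem says that a classical system with a convex potential has bounded heat capacity per degree of freedom.
We ask whether this remains true in quantum mechanics.

Call $V:\R^n\to\R\cup\{+\infty\}$ \emph{admissible} if it is convex and lower semicontinuous, and $0<\int\exp(-V)<\infty$.
Let $H:=-\Delta+V$, with Dirichlet boundary conditions on the interior of $\{V<\infty\}$.
One example is the Dirichlet Laplacian $-\Delta_K$ of a convex body $K$.
Masses and Planck's constant can be absorbed by a linear change of variables.
The spectrum of $H$ consists of eigenvalues $E_0<E_1\le E_2\le\cdots$, and the \emph{Gibbs state} at temperature $T=1/\beta$ is
\begin{align*}
    \rho_\beta:=\frac{\exp(-\beta H)}{Z(\beta)}\,,\qquad Z(\beta):=\Tr\exp(-\beta H)\,.
\end{align*}
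Write $\langle A\rangle_\beta:=\Tr(\rho_\beta A)$ and $\var_\beta A:=\langle A^2\rangle_\beta-\langle A\rangle_\beta^2$.
The \emph{varentropy} of $\rho_\beta$ is
\begin{align*}
    \var_\beta(\ln\rho_\beta)=\var_\beta(\beta H)=\beta^2\,(\ln Z)''(\beta)=\frac{\D}{\D T}\,\langle H\rangle_{1/T}\,.
\end{align*}
Throughout, we set
\begin{align*}
    \nu:=2n\quad\text{if}~n\ge2\,,\qquad\qquad \nu:=3/2\quad\text{if}~n=1\,.
\end{align*}
Our main result is the following.

\begin{thm}\label{thm:main}
    For every admissible $V$ on $\R^n$ and every $\beta>0$,
    \begin{align*}
        \var_\beta(\beta H)\le\nu\,.
    \end{align*}
    Equivalently, $\beta\mapsto\beta^\nu\Tr\exp(-\beta H)$ is log-concave.
\end{thm}

To the best of our knowledge, no bound depending only on $n$ was known.
There is a general bound in terms of the dimension of the Hilbert space~\cite{RW15}, but here that dimension is infinite.
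Nor is there an evident reduction to Theorem~\ref{thm:classical}.
Quantization can increase the heat capacity, as it does for a particle in an interval~\cite{Ros62}.
The path integral for $Z$ is log-concave, but it has infinitely many variables.
Moreover, at low temperature the kinetic and potential energies fluctuate by much more than $T$, so a proof has to detect the cancellation between them.

The next result shows that the constant is off by a factor of at most $4/3$, and that our method recovers Theorem~\ref{thm:classical}, with its sharp constant, in the classical limit.
Call a function \emph{regular} if it is smooth and strongly convex, and each of its derivatives of order at least two is bounded.

\begin{thm}\label{thm:sharp}
    In any dimension, the constant $\nu$ in Theorem~\ref{thm:main} cannot be replaced by a number smaller than $3n/2$.
    On the other hand, if $V$ is regular, then
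    \begin{align}\label{eq:semiclassical}
        \var_\beta(\beta H)\le\frac{3n}{2}+\frac{\beta^2}{6}\,\langle\Delta V\rangle_\beta\,.
    \end{align}
\end{thm}

We conjecture that $3n/2$ is the best constant for all $n$, but we prove this only for $n=1$.

We in fact establish a stronger statement than Theorem~\ref{thm:main}, in which the potential is allowed to vary.
H.~Brascamp and E.~Lieb~\cite{BL76} showed that Pr\'ekopa's theorem applies to the Feynman--Kac formula.
It follows from their work that, at a fixed temperature, the free energy is convex along jointly convex families of potentials.
We show that the temperature may vary as well.

\begin{thm}\label{thm:prekopa}
    Let $(\lambda,x)\mapsto V_\lambda(x)$ be convex and lower semicontinuous on $[0,1]\times\R^n$.
    Suppose that each $V_\lambda$ is admissible, and that $V_\lambda(x)\ge c_0\norm x-c_1$ for constants $c_0,c_1>0$.
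    Let
    \begin{align*}
        F(T,\lambda):=-T\ln\Tr\exp\bigl((\Delta-V_\lambda)/T\bigr)\,.
    \end{align*}
    Then, $(T,\lambda)\mapsto F(T,\lambda)+\nu T\ln T$ is convex on $(0,\infty)\times[0,1]$.
\end{thm}

This has a geometric formulation.
For a convex body $K$ and a number $E$ which is at least the lowest eigenvalue of $-\Delta_K$, let $S(K,E)$ be the largest von Neumann entropy $-\Tr(\rho\ln\rho)$ of a state $\rho$ on $L^2(K)$ with kinetic energy $\Tr(-\Delta_K\,\rho)\le E$.

\begin{thm}\label{thm:bm}
    For any two such pairs $(K,E)$, $(K',E')$ and any $\lambda\in[0,1]$,
    \begin{align*}
        &\exp\frac{S\bigl((1-\lambda)\,K+\lambda K',\,(1-\lambda)\,E+\lambda E'\bigr)}{\nu}\\
        &\qquad\qquad\ge(1-\lambda)\exp\frac{S(K,E)}{\nu}+\lambda\exp\frac{S(K',E')}{\nu}\,.
    \end{align*}
\end{thm}

By Weyl's law, $\exp S(K,E)$ is asymptotically proportional to $E^{n/2}\vol K$.
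Thus, letting $E=E'\to\infty$ and using homogeneity, we recover the Brunn--Minkowski inequality.
At the other extreme, $S=0$, the fact that the left-hand side is defined is the convexity of the lowest eigenvalue under Minkowski addition~\cite{BL76}; see also~\cite{Bor00}.
The concavity of $S$ itself follows from~\cite{BL76}, and what is new is the dimensional exponent.

Theorem~\ref{thm:main} also constrains the spectrum. For $E\ge0$, let
\begin{align*}
    N(E):=\#\{k\ge0:E_k-E_0\le E\}\,.
\end{align*}

\begin{cor}\label{cor:main}
    For every admissible $V$, the following statements hold.
    \begin{enumerate}
        \item (Thermal energy) $\langle H\rangle_\beta-E_0\le\nu/\beta$.
        \item (Doubling) $N(rE)\le2\,{(2er)}^\nu\,N(E)$ for all $E>0$ and $r\ge1$.
        \item (Higher gaps) For all $k\ge1$,
            \begin{align*}
                \frac{E_k-E_0}{E_1-E_0}\ge\max\Bigl\{\frac1{2e}\,\Bigl(\frac{k+1}2\Bigr)^{1/\nu},\ \frac1{2\sqrt\nu}\ln\frac{k+1}2\Bigr\}\,.
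            \end{align*}
        \item (Concentration) For $r>0$, in the state $\rho_\beta$, the event $\beta\,\lvert H-\langle H\rangle_\beta\rvert>\sqrt{2\nu r}+r$ has probability at most $2\exp(-r)$.
        \item (Annealing) If $\beta'=(1+1/\sqrt\nu)\,\beta$, then $\Tr(\rho_\beta^{1/2}\rho_{\beta'}^{1/2})\ge\exp(-1/8)$.
    \end{enumerate}
\end{cor}

The first three statements measure energy from $E_0$.
Hence they remain informative for thin convex bodies, where $E_0$ is far larger than the gaps.
They complement the lower bound on the first gap in~\cite{AC11}, and they point in the opposite direction to the universal inequalities of~\cite{HS97}, which bound the growth of the eigenvalues from above.
The fourth statement is the quantum version of the concentration of information in~\cite{BM11,FMW16}.
The fifth says that $O(\sqrt n)$ steps of constant overlap suffice to halve the temperature, just as for the classical cooling schedule of~\cite{KV06}.

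The idea of the proof is that the variance of $H$ equals the variance of an ordinary function under a log-concave measure on $\R^{2n}$, namely the squared heat kernel.
We estimate this variance by the dimensional form of H\"ormander's $L^2$ method from~\cite{Ngu14,BGG18}, which is also presented in~\cite{Che21}.
There, the Hessian of a test function is paired with the identity matrix.
Here, its off-diagonal block is paired with the mixed Hessian of the logarithm of the heat kernel, which is bounded independently of $V$.

We proceed as follows.
Section~\ref{scn:kernel} sets up the measure on $\R^{2n}$, and Section~\ref{scn:proof} proves Theorems~\ref{thm:main} and~\ref{thm:prekopa} with the constant $2n$.
In Section~\ref{scn:sharp}, we refine the argument to obtain the constant $3/2$ for $n=1$, as well as Theorem~\ref{thm:sharp}.
Theorem~\ref{thm:bm} and Corollary~\ref{cor:main} are derived in Section~\ref{scn:consequences}.

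\section{From the Gibbs state to the heat kernel}\label{scn:kernel}

Let $b$ be a standard Brownian bridge in $\R^n$ on the time interval $[0,1]$.
By the Feynman--Kac formula~\cite{Sim05}, the kernel of $\exp(-tH)$ is $p_t=\exp(-u_t)$, where
\begin{align}
    u_t(x,y)&=\frac n2\ln(4\pi t)+\frac{\norm{x-y}^2}{4t}+\tilde u_t(x,y)\,,\label{eq:u}\\
    \tilde u_t(x,y)&:=-\ln\E\exp\Bigl(-t\int_0^1V\bigl((1-s)\,x+sy+\sqrt{2t}\,b_s\bigr)\,\D s\Bigr)\,,\label{eq:fk}
\end{align}
and $Z(\beta)=\int p_\beta(x,x)\,\D x$.
The Dirichlet condition is accounted for by the value $+\infty$: almost surely, a bridge between interior points of a convex set which touches the boundary also spends positive time outside the closure.

\subsection{Reduction to regular potentials}

Theorem~\ref{thm:main} is the case of Theorem~\ref{thm:prekopa} in which $V_\lambda$ does not depend on $\lambda$.
Indeed, an admissible potential grows at least linearly, and
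\begin{align}\label{eq:FTT}
    \partial_T^2F=-\frac{\var_\beta(\beta H)}T\,.
\end{align}

In turn, it suffices to prove Theorem~\ref{thm:prekopa} when $(\lambda,x)\mapsto V_\lambda(x)$ is a regular function on $\R^{1+n}$.
To see this, extend a general $V$ by $+\infty$ to $\R^{1+n}$, and let $U_j(z):=\inf_{z'}\{V(z')+\frac j2\,\norm{z-z'}^2\}$.
Then $U_j\nearrow V$ pointwise and $0\preceq\nabla^2U_j\preceq jI$.
Let $V^{(j)}$ be the convolution of $U_j$ with a centered Gaussian of covariance $j^{-2}I$, plus $\norm z^2/j$.
This function is regular, and
\begin{align*}
    0\le V^{(j)}(z)-U_j(z)\le\frac{n+1+\norm z^2}{j}\,,\qquad V^{(j)}_\lambda(x)\ge c_0\norm x-c_1-\frac{c_0^2}2\,.
\end{align*}
By monotone convergence, the integral of $V^{(j)}_\lambda$ along any continuous path converges to that of $V_\lambda$.
By dominated convergence, the partition functions then converge for each $(T,\lambda)$.
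Convexity is preserved by pointwise limits.

From here until the proof of Theorem~\ref{thm:sharp}, we assume that $V$ is regular.
We suppress $\lambda$ when it plays no role.

Regularity justifies all of the differentiations under the integral and integrations by parts below.
Indeed, $p_t$ has Gaussian decay by comparison with a harmonic oscillator.
The derivatives of $\tilde u$ in $(t,\lambda,x,y)$ are polynomials in moments of the tilted law of $b$ appearing in~\eqref{eq:fk}.
By Jensen's inequality, this law has density at most $\exp(C\,(1+\norm x^2+\norm y^2))$ relative to the law of $b$, under which $\sup_s\norm{b_s}$ has Gaussian tails.
Hence all derivatives of $u$ grow at most polynomially in $(x,y)$, locally uniformly in $(t,\lambda)$.

By Pr\'ekopa's theorem, applied to Riemann sums in~\eqref{eq:fk} as in~\cite{BL76},
\begin{align}\label{eq:convex}
    (\lambda,x,y)\mapsto\tilde u_t(x,y)\quad\text{is convex}\,.
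\end{align}
Also, the Hessian of $\tilde u_t$ in $(x,y)$ is an expected Hessian minus a covariance matrix.
If $\nabla_x^2V\preceq LI_n$, this yields
\begin{align}\label{eq:short_time}
    0\preceq\nabla^2\tilde u_t\preceq LtI_{2n}\,.
\end{align}

\subsection{The local energy}

Fix $\beta>0$, and set $t:=\beta/2$ and $u:=u_t$.
Since $p_t$ is symmetric, $\iint p_t^2=Z(\beta)$.
Define a probability density on $\R^{2n}$ and the \emph{local energy} by
\begin{align*}
    \mu:=\frac{\exp(-2u)}{Z(\beta)}\,,\qquad h:=\partial_tu_t\,.
\end{align*}
(The function $\sqrt\mu$ is known in physics as the thermofield double~\cite{TU75}.)
Since $hp_t$ is the kernel of $H\exp(-tH)$, we have $\E_\mu h=\langle H\rangle_\beta$ and $\E_\mu[h^2]=\langle H^2\rangle_\beta$.
Therefore,
\begin{align}\label{eq:variance}
    \var_\beta(\beta H)=\E_\mu[f^2]\,,\qquad\text{where}~f:=\beta\,(h-\E_\mu h)\,.
\end{align}

The generator associated with $\mu$ is $\Lg:=\Lg_x+\Lg_y$, where
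\begin{align*}
    \Lg_x\varphi:=-\Delta_x\varphi+2\,\langle\nabla_xu,\nabla_x\varphi\rangle\,,\qquad\E_\mu[\chi\,\Lg_x\varphi]=\E_\mu\langle\nabla_x\chi,\nabla_x\varphi\rangle\,,
\end{align*}
and likewise for $y$.
The heat equation for $p_t$ reads
\begin{align}\label{eq:hj}
    h=\Delta_xu-\norm{\nabla_xu}^2+V(x)=\Delta_yu-\norm{\nabla_yu}^2+V(y)\,.
\end{align}
We differentiate the first expression in $y$ and the second in $x$.
The potential then disappears:
\begin{align}\label{eq:grad_h}
    \nabla_yh=-\Lg_x\nabla_yu\,,\qquad\nabla_xh=-\Lg_y\nabla_xu\,.
\end{align}

Write $\nabla_{xy}^2\varphi$ for the $n\times n$ matrix with entries $\partial_{x_i}\partial_{y_j}\varphi$, and define
\begin{align*}
    M:=-2t\,\nabla^2_{xy}u\,.
\end{align*}
The diagonal blocks of $\nabla^2u$ can be arbitrarily large when $V$ is stiff.
In contrast, a standard synchronous coupling controls the off-diagonal block.

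\begin{lem}\label{lem:contraction}
    At every point, $\norm M_{\rm op}\le1$. If $n=1$, then $0\le M\le1$.
\end{lem}
\begin{proof}
    Fix $y$ and a unit vector $v$, and let $w_\tau(x):=-\langle v,\nabla_yu_\tau(x,y)\rangle$ for $\tau>0$.
    The first identity in~\eqref{eq:grad_h}, which is valid at all times, says that
    \begin{align*}
        \partial_\tau w_\tau=\Delta w_\tau-2\,\langle\nabla_xu_\tau(\cdot,y),\nabla w_\tau\rangle\,.
    \end{align*}
    For $0<\tau<t$, consider the diffusion
    \begin{align*}
        \D X_s^x=-2\,\nabla_xu_{t-s}(X_s^x,y)\,\D s+\sqrt2\,\D B_s\,,\qquad X_0^x=x\,,\quad0\le s\le t-\tau\,,
    \end{align*}
    with the same Brownian motion $B$ for all $x$.
    By~\eqref{eq:short_time}, the drift and $w_{t-s}$ are Lipschitz, uniformly on this interval.
    It\^o's formula gives $w_t(x)=\E w_\tau(X_{t-\tau}^x)$.

    Since $\nabla_x^2u_{t-s}\succeq I_n/(2\,(t-s))$, we have
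    \begin{align*}
        \frac{\D}{\D s}\,\norm{X_s^x-X_s^{x'}}^2\le-\frac2{t-s}\,\norm{X_s^x-X_s^{x'}}^2\,,
    \end{align*}
    and so $\norm{X_{t-\tau}^x-X_{t-\tau}^{x'}}\le(\tau/t)\,\norm{x-x'}$.
    By~\eqref{eq:u} and~\eqref{eq:short_time},
    \begin{align*}
        \Lip w_t\le\frac\tau t\Lip w_\tau\le\frac\tau t\,\Bigl(\frac1{2\tau}+L\tau\Bigr)\,.
    \end{align*}
    As $\nabla w_t=Mv/(2t)$, the first claim follows by letting $\tau\searrow0$.

    If $n=1$ and $v=1$, then $w_\tau'\ge1/(2\tau)-L\tau>0$ for small $\tau$.
    The map $x\mapsto X_{t-\tau}^x$ is non-decreasing, so $w_t$ is non-decreasing as well.
\end{proof}

\section{Proof of the quantum varentropy bound}\label{scn:proof}

\subsection{H\"ormander's \texorpdfstring{$L^2$}{L2} method in the doubled space}

We use two standard facts about a smooth positive probability density $\propto\exp(-U)$ on Euclidean space and its generator $\Lg=-\Delta+\langle\nabla U,\nabla\cdot\rangle$.
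First, the functions $\Lg\varphi$ with $\varphi\in C_c^\infty$ are dense among the centered functions in $L^2$~\cite[Lemma 3]{CFM04}.
Second, we have the integrated Bochner formula
\begin{align}\label{eq:bochner}
    \E[{(\Lg\varphi)}^2]=\E[\norm{\nabla^2\varphi}_\HS^2]+\E\langle\nabla\varphi,\nabla^2U\,\nabla\varphi\rangle\,.
\end{align}
In our case $U=2u$, and~\eqref{eq:u} and~\eqref{eq:convex} imply
\begin{align}\label{eq:Q}
    \E_\mu[{(\Lg\varphi)}^2]\ge Q(\varphi):=\E_\mu[\norm{\nabla^2\varphi}_\HS^2]+\frac1t\E_\mu[\norm{\nabla_x\varphi-\nabla_y\varphi}^2]\,.
\end{align}
Let $\kappa=\kappa(\beta,V)$ be the least non-negative number such that
\begin{align}\label{eq:key}
    {(\E_\mu[f\,\Lg\varphi])}^2\le\kappa\,Q(\varphi)\,,\qquad\text{for all}~\varphi\in C_c^\infty(\R^{2n})\,.
\end{align}

\begin{prop}\label{prop:key}
    It holds that $\var_\beta(\beta H)\le\kappa\le2\E_\mu[\norm M_\HS^2]\le2n$.
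\end{prop}
\begin{proof}
    We integrate by parts, use~\eqref{eq:grad_h}, and integrate by parts again:
    \begin{align*}
        \E_\mu[h\,\Lg\varphi]
        &=\E_\mu\langle\nabla_xh,\nabla_x\varphi\rangle+\E_\mu\langle\nabla_yh,\nabla_y\varphi\rangle\\
        &=-\E_\mu\langle\Lg_y\nabla_xu,\nabla_x\varphi\rangle-\E_\mu\langle\Lg_x\nabla_yu,\nabla_y\varphi\rangle
        =-2\E_\mu\langle\nabla^2_{xy}u,\nabla^2_{xy}\varphi\rangle\,.
    \end{align*}
    Since $\beta=2t$, this is the identity
    \begin{align}\label{eq:identity}
        \E_\mu[f\,\Lg\varphi]=2\E_\mu\langle M,\nabla^2_{xy}\varphi\rangle\,.
    \end{align}
    The matrix $\nabla^2\varphi$ has both $\nabla^2_{xy}\varphi$ and its transpose as blocks, so $2\E_\mu[\norm{\nabla^2_{xy}\varphi}_\HS^2]\le Q(\varphi)$.
    The Cauchy--Schwarz inequality now gives $\kappa\le2\E_\mu[\norm M_\HS^2]$, which is at most $2n$ by Lemma~\ref{lem:contraction}.
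    Finally, combine~\eqref{eq:Q} and~\eqref{eq:key}, and let $\Lg\varphi\to f$ in $L^2(\mu)$.
    It yields $\E_\mu[f^2]\le\kappa$, and we conclude by~\eqref{eq:variance}.
\end{proof}

\subsection{Varying the potential}

We now use the device of~\cite{BGG18}, in which the right-hand side of the Poisson equation is shifted by a multiple of the potential.
The local energy takes the place of the potential.

\begin{prop}\label{prop:joint}
    The Hessian of $F(T,\lambda)+\nu T\ln T$ is positive semidefinite at every point at which $\kappa(1/T,V_\lambda)\le\nu$.
\end{prop}
\begin{proof}
    Let $g:=2\,(\partial_\lambda u-\E_\mu\partial_\lambda u)$.
    Since $Z=\iint\exp(-2u)$, we have
    \begin{align*}
        \mathbf P:=-\partial_\lambda^2\ln Z=2\E_\mu\partial_\lambda^2u-\E_\mu[g^2]\,.
    \end{align*}
    Also write $\mathbf V:=\E_\mu[f^2]$ and $\mathbf C:=\E_\mu[fg]$.
    Then $\partial_\lambda^2F=T\,\mathbf P$, and $\partial_T^2F=-\mathbf V/T$ by~\eqref{eq:FTT}.

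    For the mixed derivative, Duhamel's formula gives $\partial_\lambda\ln Z=-\beta\,\langle\partial_\lambda V\rangle_\beta$.
    From~\eqref{eq:hj}, $\partial_\lambda h=-\Lg_x\partial_\lambda u+\partial_\lambda V(x)$.
    The $x$-marginal of $\mu$ is $p_\beta(x,x)/Z$, so $\E_\mu\partial_\lambda h=\langle\partial_\lambda V\rangle_\beta$.
    Differentiating $\partial_\beta\ln Z=-\E_\mu h$, we obtain
    \begin{align*}
        \partial_\lambda\partial_\beta\ln Z=-\langle\partial_\lambda V\rangle_\beta+\mathbf C/\beta\,.
    \end{align*}
    Since $\partial_TF=-\ln Z+\beta\,\partial_\beta\ln Z$, it follows that $\partial_\lambda\partial_TF=\mathbf C$.
    Evaluating the Hessian on the vectors $(aT,1)$, we see that it suffices to prove
    \begin{align}\label{eq:goal}
        \mathbf P+2a\mathbf C+a^2\,(\nu-\mathbf V)\ge0\,,\qquad\text{for all}~a\in\R\,.
    \end{align}

    Let $\varphi\in C_c^\infty(\R^{2n})$.
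    The joint convexity~\eqref{eq:convex}, in the direction $(1,-\nabla\varphi)$, gives the pointwise inequality
    \begin{align*}
        2\,\partial_\lambda^2u-2\,\langle\nabla g,\nabla\varphi\rangle+2\,\langle\nabla\varphi,\nabla^2u\,\nabla\varphi\rangle\ge\frac1t\,\norm{\nabla_x\varphi-\nabla_y\varphi}^2\,.
    \end{align*}
    Together with~\eqref{eq:bochner} and~\eqref{eq:key}, this implies
    \begin{align*}
        \mathbf P
        &=2\E_\mu\partial_\lambda^2u-2\E_\mu\langle\nabla g,\nabla\varphi\rangle+\E_\mu[{(\Lg\varphi)}^2]-\E_\mu[{(g-\Lg\varphi)}^2]\\
        &\ge Q(\varphi)-\E_\mu[{(g-\Lg\varphi)}^2]
        \ge\frac1\nu\,{(\E_\mu[f\,\Lg\varphi])}^2-\E_\mu[{(g-\Lg\varphi)}^2]\,.
    \end{align*}
    Let $\Lg\varphi\to g-af$, and use $z^2/\nu\ge-2az-\nu a^2$. Then,
    \begin{align*}
        \mathbf P\ge\frac{{(\mathbf C-a\mathbf V)}^2}\nu-a^2\mathbf V\ge-2a\mathbf C-a^2\,(\nu-\mathbf V)\,,
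    \end{align*}
    which is~\eqref{eq:goal}.
\end{proof}

Propositions~\ref{prop:key} and~\ref{prop:joint} prove Theorems~\ref{thm:main} and~\ref{thm:prekopa} for $n\ge2$.
For $n=1$, it remains to show that $\kappa\le3/2$.

\section{Towards the optimal constant}\label{scn:sharp}

The proof of Proposition~\ref{prop:key} discarded the diagonal blocks of $\nabla^2\varphi$ and the second term of $Q$.
We now put them to use.
The gain is expressed through the spectrum of $H$.

Let ${(\psi_k)}_{k\ge0}$ be a real orthonormal eigenbasis, and let $q_k:=\exp(-\beta E_k)/Z(\beta)$.
The $\psi_k$ are Schwartz functions.
All of the sums below converge absolutely, since $V$ grows quadratically and $\sum_kq_k\,\lvert E_k\rvert^m<\infty$ for all $m\ge 0$.
Define the vectors
\begin{align*}
    x_{jk}:=\int x\,\psi_j\psi_k=x_{kj}\,,\qquad D_{jk}:=\int\psi_j\,\nabla\psi_k=-D_{kj}\,.
\end{align*}
From $[H,x]=-2\nabla$ we get $(E_k-E_j)\,x_{jk}=2D_{jk}$.
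This relation and $(H-E_j)\,\nabla\psi_j=-\psi_j\,\nabla V$ give the classical sum rules
\begin{align}\label{eq:sum_rules}
    \sum_k(E_k-E_j)\,\norm{x_{jk}}^2=n\,,\qquad\sum_k(E_k-E_j)\,\norm{D_{jk}}^2=\frac12\int\psi_j^2\,\Delta V\,,
\end{align}
the first of which is due to Thomas, Reiche, and Kuhn.
Set $s_{jk}:=t\,\lvert E_k-E_j\rvert$ and
\begin{align}\label{eq:weights}
    m_{jk}:=\frac12\,(q_j-q_k)\,(E_k-E_j)\,\norm{x_{jk}}^2=4t\sqrt{q_jq_k}\,\norm{D_{jk}}^2\,\frac{\sinh s_{jk}}{s_{jk}}\ge0\,.
\end{align}
Pairs with $E_j=E_k$ have $D_{jk}=0$ and can be ignored.
Averaging~\eqref{eq:sum_rules} with the weights $q_j$ and symmetrizing,
\begin{align}\label{eq:moments}
    \sum_{j,k}m_{jk}=n\,,\qquad\sum_{j,k}m_{jk}\,s_{jk}^2=\frac{\beta^2}2\,\langle\Delta V\rangle_\beta\,.
\end{align}

Let $\Psi:=\sqrt\mu=\sum_j\sqrt{q_j}\,\psi_j(x)\,\psi_j(y)$.
In the basis $\psi_j(x)\,\psi_k(y)$, the coefficients of $\nabla_x\Psi$ are $\sqrt{q_k}\,D_{jk}$, and those of $\nabla_y\Psi$ are $\sqrt{q_j}\,D_{kj}$.
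Integration by parts gives
\begin{align}\label{eq:trace}
    \E_\mu\tr M=-4t\iint\langle\nabla_x\Psi,\nabla_y\Psi\rangle=\sum_{j,k}m_{jk}\,\frac{s_{jk}}{\sinh s_{jk}}\,.
\end{align}

\begin{prop}\label{prop:refined}
    It holds that
    \begin{align*}
        \kappa\le2\E_\mu[\norm M_\HS^2]-\sum_{j,k}m_{jk}\,\frac{s_{jk}}{\sinh(2s_{jk})}\,.
    \end{align*}
\end{prop}
\begin{proof}
    Fix $\varphi$, and write $J:=\E_\mu\langle M,\nabla_{xy}^2\varphi\rangle$ and $\delta:=\nabla_x\varphi-\nabla_y\varphi$.
    We split $Q(\varphi)=Q_x+Q_y$, where
    \begin{align*}
        Q_x:=\E_\mu\Bigl[\norm{\nabla^2_{xy}\varphi}_\HS^2+\norm{\nabla_x^2\varphi}_\HS^2+\frac{\norm\delta^2}{2t}\Bigr]\,,
    \end{align*}
    and $Q_y$ has $\nabla_y^2\varphi$ in place of $\nabla_x^2\varphi$.

    Let $\xi\in C_c^\infty(\R^{2n};\R^n)$, let $A$ be the matrix with entries $\partial_{x_i}\xi_j$, and let $r:=\Lg_x\xi$.
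    Integration by parts in $x$ gives
    \begin{align*}
        \E_\mu\langle r,\delta\rangle=\E_\mu\langle A,\nabla_x^2\varphi-\nabla^2_{xy}\varphi\rangle\,,\qquad\E_\mu\langle M,A\rangle=-2t\E_\mu\langle\nabla_yu,r\rangle\,.
    \end{align*}
    Moreover, $\E_\mu[\norm A_\HS^2]\le t\E_\mu[\norm r^2]$.
    This is~\eqref{eq:bochner} for the conditional law of $x$ given $y$, together with $2\,\nabla_x^2u\succeq I_n/t$.
    We apply the Cauchy--Schwarz inequality to
    \begin{align*}
        J=\E_\mu\langle M-A,\nabla_{xy}^2\varphi\rangle+\E_\mu\langle A,\nabla_x^2\varphi\rangle-\E_\mu\langle r,\delta\rangle
    \end{align*}
    and obtain
    \begin{align}
        J^2&\le Q_x\E_\mu\bigl[\norm{M-A}_\HS^2+\norm A_\HS^2+2t\,\norm r^2\bigr]\nonumber\\
        &\le Q_x\E_\mu\bigl[\norm M_\HS^2+4t\,\langle\nabla_yu,r\rangle+4t\,\norm r^2\bigr]\,.\label{eq:with_r}
    \end{align}

    The inequality~\eqref{eq:with_r} extends to every $r\in L^2(\mu;\R^n)$ with $\E_\mu[r\mid y]=0$.
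    Indeed, suppose that a function is orthogonal to $\Lg_x\xi$ for all $\xi$.
    Test it against products $\xi_1(x)\,\xi_2(y)$, with $\xi_1$ ranging over a countable dense family.
    The density lemma for the conditional laws then shows that it depends only on $y$.

    We choose $r:=\Theta/(2\Psi)$, where
    \begin{align*}
        \Theta(x,y):=\sum_{j,k}\frac{2q_k\sqrt{q_j}}{q_j+q_k}\,D_{kj}\,\psi_j(x)\,\psi_k(y)\,.
    \end{align*}
    (This choice comes from the comparison of classical and quantum Fisher information~\cite{BC94}.)
    The series converges in $L^2(\R^{2n})$.
    By the antisymmetry of $D$, we have, in $L^1(\R^n)$,
    \begin{align*}
        \int\Theta(x,\cdot)\,\Psi(x,\cdot)\,\D x=\sum_{j,k}\frac{2q_jq_k}{q_j+q_k}\,D_{kj}\,\psi_j\psi_k=0\,,
    \end{align*}
    so that $\E_\mu[r\mid y]=0$.
    Parseval's identity, and symmetrization in $(j,k)$ for the second integral, give
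    \begin{align*}
        \iint\langle\nabla_y\Psi,\Theta\rangle=\iint\norm\Theta^2=\sum_{j,k}\frac{2q_jq_k}{q_j+q_k}\,\norm{D_{jk}}^2=:\sigma\,.
    \end{align*}
    Since $\nabla_yu=-\nabla_y\Psi/\Psi$, the inequality~\eqref{eq:with_r} becomes
    \begin{align*}
        J^2\le Q_x\,\bigl(\E_\mu[\norm M_\HS^2]-t\sigma\bigr)\,.
    \end{align*}

    Exchanging $x$ and $y$ gives the same bound with $Q_y$.
    We add the two bounds and use~\eqref{eq:identity} to get $\kappa\le2\E_\mu[\norm M_\HS^2]-2t\sigma$.
    Finally, $q_j+q_k=2\sqrt{q_jq_k}\cosh s_{jk}$, so~\eqref{eq:weights} shows that $2t\sigma$ is the sum in the statement.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:prekopa} for $n=1$]
    By Lemma~\ref{lem:contraction}, $M^2\le M$.
    Hence, Proposition~\ref{prop:refined} and~\eqref{eq:trace} yield
    \begin{align*}
        \kappa\le\sum_{j,k}m_{jk}\,\Bigl(\frac{2s_{jk}}{\sinh s_{jk}}-\frac{s_{jk}}{\sinh(2s_{jk})}\Bigr)\,.
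    \end{align*}
    The term in parentheses is at most $3/2$, because for $s\ge0$,
    \begin{align*}
        \frac32\sinh(2s)-4s\cosh s+s=\sum_{i\ge1}\frac{3\cdot4^i-4\,(2i+1)}{(2i+1)!}\,s^{2i+1}\ge0\,.
    \end{align*}
    By~\eqref{eq:moments}, $\kappa\le3/2$, and Proposition~\ref{prop:joint} applies.
\end{proof}

The same argument would give the constant $3n/2$ in all dimensions if we knew that $\E_\mu[\norm M_\HS^2]\le\E_\mu\tr M$.
For $n\ge2$ the matrix $M$ need not be symmetric, and we do not know whether this inequality holds.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
    We have $s/\sinh(2s)\ge1/2-s^2/3$.
    Inserting this in Proposition~\ref{prop:refined}, and using Proposition~\ref{prop:key} and~\eqref{eq:moments}, we obtain~\eqref{eq:semiclassical}.

    Next, let $V$ be finite and admissible, and let $H_\varepsilon$ and $Z_\varepsilon$ correspond to the potential $V(\varepsilon\,\cdot)$.
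    By~\eqref{eq:fk} and dominated convergence, as $\varepsilon\searrow0$,
    \begin{align*}
        \varepsilon^nZ_\varepsilon(\beta)\to{(4\pi\beta)}^{-n/2}\int\exp(-\beta V)\,,\qquad\text{for all}~\beta>0\,.
    \end{align*}
    These functions are Laplace transforms of positive measures, so their derivatives converge too.
    At $\beta=1$, with $\mu_V\propto\exp(-V)$,
    \begin{align}\label{eq:classical_limit}
        \var_1H_\varepsilon\to\frac n2+\var_{\mu_V}V\,.
    \end{align}
    For $V(x)=\sum_i\lvert x_i\rvert$, the limit equals $3n/2$.
\end{proof}

For regular $V$, the last term of~\eqref{eq:semiclassical} applied to $V(\varepsilon\,\cdot)$ is $O(\varepsilon^2)$.
Thus~\eqref{eq:classical_limit} gives $\var_{\mu_V}V\le n$, and we recover Theorem~\ref{thm:classical} by approximation.

\section{Geometric and spectral consequences}\label{scn:consequences}

We no longer assume that the potentials are regular.

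\begin{proof}[Proof of Theorem~\ref{thm:bm}]
    Let $V_\lambda$ be $0$ on $K_\lambda:=(1-\lambda)\,K+\lambda K'$ and $+\infty$ elsewhere.
    This family satisfies the hypotheses of Theorem~\ref{thm:prekopa}, so $G(T,\lambda):=F(T,\lambda)+\nu T\ln T$ is convex.
    The Gibbs variational principle states that
    \begin{align*}
        S(K_\lambda,E)=\inf_{T>0}\frac{E-F(T,\lambda)}T\,.
    \end{align*}
    Consequently, for $R>0$, the quantity $S(K_\lambda,E)$ is defined and at least $\nu\ln R$ if and only if
    \begin{align}\label{eq:dual}
        E\ge G(T,\lambda)+\nu T\ln\frac RT\,,\qquad\text{for all}~T>0\,.
    \end{align}
    (Letting $T\searrow0$ in~\eqref{eq:dual} shows that $E$ is at least the lowest eigenvalue.)

    Let $R_0:=\exp(S(K,E)/\nu)$, $R_1:=\exp(S(K',E')/\nu)$, and $R:=(1-\lambda)\,R_0+\lambda R_1$.
    Given $T>0$, set $T_i:=TR_i/R$.
    Then $T=(1-\lambda)\,T_0+\lambda T_1$ and $R_i/T_i=R/T$.
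    We apply~\eqref{eq:dual} at $(T_0,0)$ and $(T_1,1)$ and use the convexity of $G$:
    \begin{align*}
        (1-\lambda)\,E+\lambda E'
        &\ge(1-\lambda)\,G(T_0,0)+\lambda\,G(T_1,1)+\nu T\ln\frac RT\\
        &\ge G(T,\lambda)+\nu T\ln\frac RT\,.
    \end{align*}
    By~\eqref{eq:dual} again, this is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
    By adding a constant to $V$, we may assume that $E_0=0$.

    (1) The function $T\mapsto\langle H\rangle_{1/T}$ tends to $0$ as $T\searrow0$, and its derivative is at most $\nu$ by Theorem~\ref{thm:main}.

    (2) By (1), $\beta^\nu Z(\beta)$ is non-decreasing.
    At $\beta=2\nu/E$, Markov's inequality and (1) show that $H\le E$ with probability at least $1/2$, so that $Z(2\nu/E)\le2N(E)$.
    Therefore,
    \begin{align*}
        N(rE)\le e^\nu\,Z\Bigl(\frac\nu{rE}\Bigr)\le{(2er)}^\nu\,Z\Bigl(\frac{2\nu}E\Bigr)\le2\,{(2er)}^\nu\,N(E)\,.
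    \end{align*}

    (3) For $0<E<E_1$ we have $N(E)=1$.
    Taking $r=E_k/E$ in (2) and letting $E\nearrow E_1$ gives the first bound.
    For the second, $Z$ decreases continuously from $\infty$ to $1$, so we can choose $\beta$ with $Z(\beta)=2$.
    The ground state then has probability $1/2$, whence ${(\beta E_1)}^2/4\le\var_\beta(\beta H)\le\nu$.
    It follows that
    \begin{align*}
        k+1\le Z(\beta)\exp(\beta E_k)\le2\exp(2\sqrt\nu\,E_k/E_1)\,.
    \end{align*}

    (4) We argue as in~\cite{FMW16}.
    The concave function $\nu\ln\beta+\ln Z(\beta)$ lies below its tangent lines. Thus, for $\theta<1$,
    \begin{align*}
        \ln\bigl\langle\exp\bigl(\theta\beta\,(H-\langle H\rangle_\beta)\bigr)\bigr\rangle_\beta
        &=\ln\frac{Z((1-\theta)\,\beta)}{Z(\beta)}-\theta\beta\,\langle H\rangle_\beta\\
        &\le\nu\,\bigl(-\theta-\ln(1-\theta)\bigr)\,.
    \end{align*}
    For $\lvert\theta\rvert<1$, the right-hand side is at most $\nu\theta^2/(2\,(1-\lvert\theta\rvert))$, and Chernoff's bound gives the claim.

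    (5) Let $\delta:=1/\sqrt\nu$. By the log-concavity of $\beta^\nu Z(\beta)$,
    \begin{align*}
        \Tr(\rho_\beta^{1/2}\rho_{\beta'}^{1/2})
        &=\frac{Z((\beta+\beta')/2)}{\sqrt{Z(\beta)\,Z(\beta')}}
        \ge\Bigl(\frac{2\sqrt{\beta\beta'}}{\beta+\beta'}\Bigr)^\nu\\
        &=\Bigl(1+\frac{\delta^2}{4\,(1+\delta)}\Bigr)^{-\nu/2}\ge\exp(-1/8)\,.\qedhere
    \end{align*}
\end{proof}

\begin{thebibliography}{FMW16}

\bibitem[AC11]{AC11}
B.~Andrews and J.~Clutterbuck.
Proof of the fundamental gap conjecture.
\emph{J. Amer. Math. Soc.} 24 (2011).

\bibitem[AH16]{AH16}
J.~Abernethy and E.~Hazan.
Faster convex optimization: simulated annealing with an efficient universal barrier.
In \emph{International Conference on Machine Learning}, 2016.

\bibitem[BC94]{BC94}
S.~L.~Braunstein and C.~M.~Caves.
Statistical distance and the geometry of quantum states.
\emph{Phys. Rev. Lett.} 72 (1994).

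\bibitem[BE19]{BE19}
S.~Bubeck and R.~Eldan.
The entropic barrier: exponential families, log-concave geometry, and self-concordance.
\emph{Math. Oper. Res.} 44 (2019).

\bibitem[BGG18]{BGG18}
F.~Bolley, I.~Gentil, and A.~Guillin.
Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities.
\emph{Ann. Probab.} 46 (2018).

\bibitem[BL76]{BL76}
H.~J.~Brascamp and E.~H.~Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{J. Funct. Anal.} 22 (1976).

\bibitem[BM11]{BM11}
S.~Bobkov and M.~Madiman.
Concentration of the information in data with log-concave distributions.
\emph{Ann. Probab.} 39 (2011).

\bibitem[Bor00]{Bor00}
C.~Borell.
Diffusion equations and geometric inequalities.
\emph{Potential Anal.} 12 (2000).

\bibitem[CFM04]{CFM04}
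D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{J. Funct. Anal.} 214 (2004).

\bibitem[Che21]{Che21}
S.~Chewi.
The entropic barrier is $n$-self-concordant.
arXiv:2112.10947, 2021.

\bibitem[FMW16]{FMW16}
M.~Fradelizi, M.~Madiman, and L.~Wang.
Optimal concentration of information content for log-concave densities.
In \emph{High Dimensional Probability VII}, Birkh\"auser, 2016.

\bibitem[HS97]{HS97}
E.~M.~Harrell II and J.~Stubbe.
On trace identities and universal eigenvalue estimates for some partial differential operators.
\emph{Trans. Amer. Math. Soc.} 349 (1997).

\bibitem[KV06]{KV06}
A.~T.~Kalai and S.~Vempala.
Simulated annealing for convex optimization.
\emph{Math. Oper. Res.} 31 (2006).

\bibitem[Ngu14]{Ngu14}
V.~H.~Nguyen.
Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem.
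\emph{J. Funct. Anal.} 266 (2014).

\bibitem[Ros62]{Ros62}
H.~B.~Rosenstock.
Specific heat of a particle in a box.
\emph{Amer. J. Phys.} 30 (1962).

\bibitem[RW15]{RW15}
D.~Reeb and M.~M.~Wolf.
Tight bound on relative entropy by entropy difference.
\emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem[Sim05]{Sim05}
B.~Simon.
\emph{Functional Integration and Quantum Physics}.
Second edition, AMS Chelsea, 2005.

\bibitem[TU75]{TU75}
Y.~Takahashi and H.~Umezawa.
Thermo field dynamics.
\emph{Collective Phenomena} 2 (1975).

\bibitem[Wan14]{Wan14}
L.~Wang.
\emph{Heat Capacity Bound, Energy Fluctuations and Convexity}.
PhD thesis, Yale University, 2014.

\end{thebibliography}

\end{document}
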